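\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The long-run value of dissipative zero-sum stochastic differential games with private noisy linear sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study zero-sum stochastic differential games with a long-run average payoff in which each player sees only the output of his own sensor. The state equation is nonlinear, dissipative and possibly degenerate, and its diffusion coefficient is a sum of one term per player. The sensors are finite-dimensional linear time-invariant systems, driven by the noise and additively by functions of the two controls, and each has nonsingular measurement noise. For compact control spaces and coefficients that are Lipschitz in the state, we prove that the game has a value in randomized strategies, independent of the commonly known initial state. Each player has one strategy that guarantees this value up to $O(T^{-1/9})$ for every horizon $T$. We need no Isaacs condition, no common or nested information, and no observation of payoffs. Private information about the initial state leaves the value unchanged if the sensors have no zeros in the closed right half-plane. For stable sensors with a zero in the open right half-plane it can change the value. The proof uses an auxiliary game in which the interaction is switched on slowly, and which either player can simulate alone.

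\section{Introduction}

Zero-sum stochastic differential games (SDGs) with a long-run average payoff describe a system that is operated indefinitely against an adversary. The basic question is whether such a game has a value that does not depend on where it starts. We answer this question for a class of games in which the two players have different, noisy information.

The state and the average payoff are
\begin{gather}
dX_t=b(X_t,u_t,v_t)\,dt+\sigma(X_t,u_t,v_t)\,dB_t,\qquad X_0=x\in\R^n,\label{state}\\
J(T)=\frac1T\,\E\int_0^Tf(X_t,u_t,v_t)\,dt.\label{payoff}
\end{gather}
Player 1 chooses $u$ and minimizes, and Player 2 chooses $v$ and maximizes. Player $i$ observes only the process $Y^i$ given by
\begin{equation}\label{sensor}
\begin{aligned}
dZ_t&=\big(AZ_t+F_1\varphi(u_t)+F_2\psi(v_t)\big)dt+\Sigma\,dB_t, & Z_0&=z,\\
dY^i_t&=\big(C_iZ_t+E_{i1}\varphi(u_t)+E_{i2}\psi(v_t)\big)dt+D_i\,dB_t, & Y^i_0&=0,
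\end{aligned}
\end{equation}
where the matrices are constant and $\varphi,\psi$ are continuous. The case $X=Z$ is the classical partially observed linear plant, here with constrained controls and a general payoff. In general $X$ may also have nonlinear components, which are not measured.

With full information the ergodic problem is well understood. Non-degenerate diffusions were treated by Borkar and Ghosh \cite{BG}, Alvarez and Bardi \cite{AB}, and Arapostathis, Borkar and Kumar \cite{ABK}. Our starting point is the work of Li, Li, Li and Zhao \cite{LLLZ}, who replace non-degeneracy by dissipativity and obtain the value, under the Isaacs condition, from an ergodic Hamilton-Jacobi-Bellman-Isaacs equation. Their strategies see the noise and the opponent's control. In their application to pollution, however, the adversary's control is described as unobservable. This suggests asking whether dissipativity still produces a value when the players have only their own measurements.

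With private measurements each player must estimate the state, the opponent's estimate, the opponent's estimate of that estimate, and so on. For linear-quadratic games this difficulty goes back to Behn and Ho \cite{BH}, Rhodes and Luenberger \cite{RL} and Willman \cite{Wi}. Guan, Shames and Summers \cite{GSS} study the infinite horizon linear-quadratic case by iterating best responses. The long-run existence results known to us are mostly in discrete time and rely on a manageable belief variable. They assume public signals (Saha \cite{Sa}; Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ}), a fully informed controller (Renault \cite{Re}), or independent uncontrolled chains with public actions (Gensbittel and Renault \cite{GR}). Some structure is needed: Ziliotto \cite{Zi} found a game with a hidden state and no limit value, and weak ergodicity of the hidden state does not ensure a uniform value \cite{CLSZ}. We know of no earlier result on the long-run value of \eqref{state}--\eqref{sensor} with a general payoff, even for $X=Z$ and independent measurement noises.

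Dissipativity suggests a short proof: play a good finite horizon strategy, restart, and repeat. With private signals this argument breaks down. At a restart the state of the sensor is unknown to the player, while the opponent has steered it and partly knows it. Its effect on the signal dies out quickly, but it changes the law of the signal by an amount of order one in total variation. A strategy may remember its first observations forever, so the resulting change in the average payoff need not be small. Waiting before the restart does not help, because the opponent keeps acting.

We overcome this with an auxiliary game in which the two links between the players have a strength $a(t)$ that rises slowly from $0$ to almost $1$. A link can be weakened at either end. The sender can scale down his action, or the receiver can scale down his signal and fill in artificial noise. For a linear time-invariant sensor these two operations differ by a commutator, which is small when $a$ varies slowly. Each player is the sender on one link and the receiver on the other, so \emph{each of them can impose the same auxiliary game without the other's cooperation}. Since $a(0)=0$, the unknown state of the sensor is harmless. Both players therefore nearly guarantee the value of the auxiliary game, block after block.

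Several ingredients come from earlier work. Comparing information structures by letting one player garble in the first and the other player in the second is the idea of P\k{e}ski \cite{Pe} and of Gensbittel, P\k{e}ski and Renault \cite{GPR} for static games. A slowly varying rotation with a small entropy cost is the device used in proofs of the Mermin-Wagner theorem; see Fr\"ohlich and Pfister \cite{FP}. Random strategies with delay appear in Cardaliaguet and Rainer \cite{CR}, and Buckdahn, Li and Quincampoix \cite{BLQ} use them to dispense with the Isaacs condition. An independent auxiliary Brownian motion is also used in \cite{LLLZ}, there to regularize the state.

Our main results, under Assumptions (H1)--(H5) below, are as follows.

\noindent 1) For a commonly known initial state, the game has a constant long-run value and a saddle point. The optimal strategies guarantee the value up to $O(T^{-1/9})$ at all horizons, and also along almost every path (Theorem \ref{main}). The matrix $A$ may be unstable, and the noises may be arbitrarily correlated.

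\noindent 2) The same value is obtained under arbitrary private information on a square integrable initial state, if the sensors have no zeros in the closed right half-plane. For stable $A$ this condition is sharp, apart from zeros on the imaginary axis (Theorem \ref{initial}).

The linearity of \eqref{sensor} is essential to our proof. The nonsingularity of the measurement noise cannot be dropped (Remark \ref{singular}). It excludes exact observation of the opponent's control, so our theorem does not contain that of \cite{LLLZ}. The additive form of $\sigma$ is used only in Theorem \ref{minimax}.

Section 2 contains the assumptions and a normal form for the sensors. Section 3 introduces the auxiliary game and shows that it has a value. The main results are proved in Section 4 and applied to a pollution problem in Section 5. The normal form is derived in the Appendix.

\section{Formulation of the game}

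Let $B$ be a $d$-dimensional Brownian motion, and let $\zeta_1,\zeta_2$ be uniform on $[0,1]$, with $B,\zeta_1,\zeta_2$ independent. Player $i$ uses $\zeta_i$ for private randomization. The control spaces $U,V$ are compact metric spaces. We write $M^*$ for the adjoint and $\|M\|$ for the Frobenius norm of a matrix. We assume:
\begin{description}
\item[(H1)] The maps $b,\sigma,f$ are continuous in $(u,v)$, and $\varphi:U\to\R^{m_1}$, $\psi:V\to\R^{m_2}$ are continuous.
\item[(H2)] The maps $b,\sigma,f$ are Lipschitz in $x$, uniformly in $(u,v)$.
\item[(H3)] There is $\kappa>0$ such that, for all $x,y,u,v$,
\[
2\langle x-y,b(x,u,v)-b(y,u,v)\rangle+\|\sigma(x,u,v)-\sigma(y,u,v)\|^2\le-\kappa|x-y|^2 .
\]
\item[(H4)] $\sigma(x,u,v)=\sigma_1(x,u)+\sigma_2(x,v)$.
\item[(H5)] The matrices $D_1D_1^*$ and $D_2D_2^*$ are invertible.
\end{description}
Conditions (H1)--(H3) on $b,\sigma,f$ follow from the standing assumptions of \cite{LLLZ}. They imply linear growth in $x$.

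An affine change of coordinates in the affine hull of $\varphi(U)$ only changes the matrices in \eqref{sensor} and adds known deterministic terms to the signals. We may therefore assume that there are $u^{(0)},\dots,u^{(m_1)}\in U$ and $r_0>0$ such that
\begin{equation}\label{simplex}
\text{the simplex with vertices }\varphi(u^{(j)})\text{ contains }\{y\in\R^{m_1}:|y|\le r_0\}.
\end{equation}
We normalize $\psi$ in the same way. Below, $C$ denotes a constant depending only on the coefficients, and $C_T$ may also depend on $T$.

\begin{lemma}\label{est}
Let $W,W'$ be Brownian motions for one filtration, with $d\langle W,W'\rangle_t=a(t)I\,dt$ for a deterministic function $a$ with values in $[0,1]$. Let $X$ and $X'$ solve \eqref{state} with data $(x,u,v,W)$ and $(0,u',v',W')$. Suppose that the controls are progressively measurable, and that $(u,v)=(u',v')$ outside a deterministic Borel set $\mathcal T$ of times. Then $\E|X_t|^2\le C(1+|x|^2)$ and
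\[
\E|X_t-X'_t|^2\le e^{-\kappa t/2}|x|^2+C\int_0^te^{-\kappa(t-s)/2}\big(\mathbf 1_{\mathcal T}(s)+1-a(s)\big)ds .
\]
\end{lemma}

\begin{proof}
By (H1)--(H3), $2\langle x,b\rangle+\|\sigma\|^2\le C-\kappa|x|^2/2$, which gives the first bound. Let $b,\sigma$ and $b',\sigma'$ denote the coefficients along the two solutions. The drift of $|X-X'|^2$ is
\[
2\langle X-X',b-b'\rangle+\|\sigma-\sigma'\|^2+2(1-a)\langle\sigma-\sigma',\sigma'\rangle+2(1-a)\|\sigma'\|^2 .
\]
Replacing $(u',v')$ by $(u,v)$ changes $b'$ and $\sigma'$ by at most $C(1+|X'|)\mathbf 1_{\mathcal T}$. By (H3) and Young's inequality the drift is at most
\[
-\tfrac\kappa2|X-X'|^2+C(1+|X'|^2)(\mathbf 1_{\mathcal T}+1-a).
\]
Taking expectations and using the first bound for $X'$ completes the proof.
\end{proof}

\begin{definition}
A \emph{strategy} $\alpha$ of Player 1 consists of a partition $0=t_0<t_1<\cdots$ with $t_j\to\infty$, and a Borel map $(t,\zeta,y)\mapsto\alpha(t,\zeta,y)\in U$, where $y$ ranges over continuous paths. For $t\in[t_j,t_{j+1})$ this map depends on $y$ only through $y|_{[0,t_j]}$. The control is $u_t=\alpha(t,\zeta_1,Y^1)$. The strategy is \emph{pure} if it does not depend on $\zeta$. Strategies $\beta$ of Player 2 are defined in the same way, with their own partitions.
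\end{definition}

A pair $(\alpha,\beta)$ determines the signals and controls uniquely and pathwise, by induction along the common refinement of the two partitions. We write $J(T,\alpha,\beta)$ for the resulting payoff \eqref{payoff}. Until Theorem \ref{initial}, the initial state $(x,z)$ is deterministic and known to both players. The upper and lower ergodic values are
\[
\rho^+(x,z)=\inf_\alpha\sup_\beta\limsup_{T\to\infty}J(T,\alpha,\beta),\qquad
\rho^-(x,z)=\sup_\beta\inf_\alpha\liminf_{T\to\infty}J(T,\alpha,\beta).
\]

\begin{definition}
A number $\lambda\in\mathbb C$ is a \emph{zero} of sensor $i$ if, with $j=3-i$, the matrix
\begin{equation}\label{zero}
\begin{pmatrix}A-\lambda I&\Sigma&F_j\\ C_i&D_i&E_{ij}\end{pmatrix}
\end{equation}
does not have full row rank.
\end{definition}

A matrix is called \emph{stable} if its eigenvalues have negative real parts. If $A$ is stable and $\Sigma D_i^*=0$, then sensor $i$ has no zero with $\re\lambda\ge0$. Indeed, a left null vector $(\ell,-k)$ of \eqref{zero} satisfies $\ell\Sigma=kD_i$, so $k=0$, and then $\ell=0$.

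We now replace each sensor by a better behaved one that carries the same information. Consider linear systems
\begin{equation}\label{normal}
d\hat Z^i=(\hat A_i\hat Z^i+\hat F_iw)\,dt+\hat\Sigma_i\,d\omega,\qquad
d\hat Y^i=(\hat C_i\hat Z^i+\hat E_iw)\,dt+\hat D_i\,d\omega,
\end{equation}
with $\hat Y^i_0=0$. They are solved pathwise for every continuous $\omega$ and locally integrable $w$. Let $\cG_i(\omega,w)$ denote the output $\hat Y^i$ when $\hat Z^i_0=0$. It is linear in the pair $(\omega,w)$. We put $\cI e=\int_0^\cdot e_s\,ds$, and we write $\cO N$ for the solution of $d\xi=-\xi\,dt+dN$, $\xi_0=0$.

\begin{lemma}\label{nf}
Under {\rm(H5)} there are systems \eqref{normal}, $i=1,2$, with $\hat A_i$ stable and with the following properties.
\begin{itemize}
\item[{\rm(i)}] Put $\hat Y^1=\cG_1(B,\psi(v))$ and $\hat Y^2=\cG_2(B,\varphi(u))$. Given $z$ and Player $i$'s own control, $Y^i$ and $\hat Y^i$ are causal Borel functions of each other.
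\item[{\rm(ii)}] There is a causal linear map $e\mapsto(p,q)$ such that $\cG_i(\cI p,\cO\cI q)=\cI e$ and, for every $T$,
\[
\int_0^T(|p|^2+|q|^2)\,dt\le C\int_0^T|e|^2dt .
\]
\item[{\rm(iii)}] There is a continuous matrix function $K_i$ such that
\[
p_t=\hat D_i^*e_t+\int_0^tK_i(t-s)e_s\,ds\quad\text{satisfies}\quad\cG_i(\cI p,0)=\cI e .
\]
\item[{\rm(iv)}] If sensor $i$ has no zero with $\re\lambda\ge0$, the system can be chosen so that the functions in {\rm(i)} do not involve $z$. In this case $\hat Y^i$ is the output started from a state $\hat Z^i_0$ that is linear in $z$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. By (i) and induction along the partition, every strategy based on $Y^i$ can be rewritten as a strategy based on $\hat Y^i$, and conversely. From now on we regard $\hat Y^i$ as the signal of Player $i$.

\section{The existence of a value for the auxiliary game}

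Fix $T\ge1$ and put
\[
\delta=T^{-1/8},\qquad L=\delta T=\delta^{-7},\qquad \varepsilon=\delta^{5/2}.
\]
Let $\vartheta(t)=\min(t/L,1)\arcsin(1-\delta^2)$, $a=\sin\vartheta$ and $c=\cos\vartheta$. Then $a=1-\delta^2$ on $[L,T]$, and
\begin{equation}\label{ramp}
a(0)=0,\qquad a\le1-\delta^2,\qquad c\ge\delta,\qquad \int_0^T(\dot a^2+\dot c^2)\,dt\le C\delta^7 .
\end{equation}
Moreover,
\begin{equation}\label{loss}
\frac1T\int_0^T\Big[1-a(t)+\Big(\int_0^te^{-\kappa(t-s)/2}(1-a(s))\,ds\Big)^{1/2}\Big]dt\le C\delta ,
\end{equation}
because the integrand is bounded on $[0,L]$ and is at most $C(\delta+e^{-\kappa(t-L)/4})$ afterwards.

Let $\omega=(W^2,\widetilde W,N^1,N^2)$ be a standard Brownian motion whose components have dimensions $d,d,m_2,m_1$. Define, pathwise by integration by parts,
\begin{equation}\label{rotate}
W^1=\int_0^\cdot a\,dW^2+\int_0^\cdot c\,d\widetilde W .
\end{equation}
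Then $W^1$ and $W^2$ are Brownian motions with instantaneous correlation $a(t)$, and their joint law is symmetric.

In the \emph{auxiliary game} $\Gamma_T$, pure strategies $\alpha,\beta$ on $[0,T]$ generate signals $y^1,y^2$ and controls $u,v$ by
\begin{equation}\label{aux}
\begin{aligned}
y^1&=\cG_1\big(W^1,\ a\psi(v)+\varepsilon\cO N^1\big), & u&=\alpha(y^1),\\
y^2&=\cG_2\big(W^2,\ a\varphi(u)+\varepsilon\cO N^2\big), & v&=\beta(y^2).
\end{aligned}
\end{equation}
These equations have a unique solution for every continuous path $\omega$. For a driving noise $W$, let
\[
S(u,v,W)=\frac1T\int_0^Tf(X_t,u_t,v_t)\,dt ,
\]
where $X$ solves \eqref{state} with data $(0,u,v,W)$. Put $\gamma_i(\alpha,\beta)=\E\,S(u,v,W^i)$. By Lemma \ref{est} and \eqref{loss},
\begin{equation}\label{two}
\E\,S(u,v,W)^2\le C,\qquad |\gamma_1(\alpha,\beta)-\gamma_2(\alpha,\beta)|\le C\delta .
\end{equation}
The first bound holds for any Brownian motion $W$ and any progressively measurable controls. We extend $\gamma_i$ bilinearly to finite mixtures of pure strategies.

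\begin{theorem}\label{minimax}
Assume {\rm(H1)--(H5)}. There are a number $\rho_T$ and finite mixtures $\bar\alpha_T,\bar\beta_T$ of pure strategies such that, for all pure $\alpha,\beta$,
\[
\gamma_2(\bar\alpha_T,\beta)\le\rho_T+\delta,\qquad \gamma_2(\alpha,\bar\beta_T)\ge\rho_T-\delta .
\]
\end{theorem}

\begin{proof}
We show that $\gamma_2$ is a uniform limit of inner products. All estimates are uniform in $(\alpha,\beta)$.

\textbf{Step 1. A reference measure.} Let $\check\omega$ be a standard Brownian motion on a fixed space $(\Omega,P)$. Denote its components, and the process \eqref{rotate} built from it, by checks. Put
\[
y^i=\cG_i(\check W^i,\varepsilon\cO\check N^i),\qquad u=\alpha(y^1),\qquad v=\beta(y^2).
\]
By Lemma \ref{nf}(iii) there are processes $p^1,p^2$, bounded by $C_T$, with
\[
\cG_1(\cI p^1,0)=\cG_1(0,a\psi(v)),\qquad \cG_2(\cI p^2,0)=\cG_2(0,a\varphi(u)).
\]
Set $h^\alpha=(p^2,-ap^2/c,0,0)$, $h^\beta=(0,p^1/c,0,0)$, $h=h^\alpha+h^\beta$, and
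\[
\Lambda=\exp\Big(\int_0^Th\cdot d\check\omega-\frac12\int_0^T|h|^2dt\Big).
\]
Under $\Lambda P$ the process $\omega=\check\omega-\cI h$ is a Brownian motion. We have $W^i=\check W^i-\cI p^i$, so \eqref{aux} holds. Hence $\gamma_2(\alpha,\beta)=\E_P[\Lambda S(u,v,W^2)]$. On $\Omega$ the process $\xi^\alpha=(u,h^\alpha)$ does not depend on $\beta$, and $\xi^\beta=(v,h^\beta)$ does not depend on $\alpha$. Both take values in fixed compact sets.

\textbf{Step 2. Finitely many variables.} For $0<\eta<1$, choose finitely many continuous functions $\chi_j\ge0$, supported in balls of radius $\eta$ with centres $x_j$, such that $\sum_j\chi_j\le1$ with equality on $\{|x|\le1/\eta\}$. For $l=b,\sigma,f$ put
\[
l^\eta(x,u,v)=\sum_j\chi_j(x)\,l(x_j,u,v).
\]
Then $|l^\eta|\le C(1+|x|)$ and $|l^\eta-l|\le C\eta(1+|x|^2)$.

Divide $[0,T]$ into finitely many intervals $I_k$ of length at most $\eta$. Define $S^\eta$ like $S$, using the coefficients $l^\eta$ and freezing their state argument at the left end of each $I_k$. The controls are not frozen. Under $\Lambda P$ this Euler scheme has fourth moments bounded by $C_T$, and Gronwall's lemma gives $\E_P[\Lambda|S-S^\eta|]\le C_T\sqrt\eta$.

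The variable $S^\eta$ is a bounded continuous function of the integrals $\int_{I_k}b(x_j,u,v)\,dt$ and $\int_{I_k}f(x_j,u,v)\,dt$, and of the stochastic integrals $\int_{I_k}\sigma(x_j,u,v)\,dW^2$. By (H4), each of the latter equals
\[
\int_{I_k}\sigma_1(x_j,u)\,d\check W^2+\int_{I_k}\sigma_2(x_j,v)\,d\check W^2-\int_{I_k}\sigma(x_j,u,v)\,p^2\,dt .
\]
The exponent of $\Lambda$ splits in the same way. Therefore
\[
\Lambda S^\eta=\Psi(M^\alpha,M^\beta,R).
\]
Here $M^\alpha$ is a finite vector of stochastic integrals with bounded integrands that does not depend on $\beta$, and $M^\beta$ is a similar vector that does not depend on $\alpha$. The finitely many entries of $R$ have the form $\int_{I_k}g(\xi^\alpha_t,\xi^\beta_t)\,dt$ with $g$ continuous. The function $\Psi$ is continuous and grows at most exponentially.

\textbf{Step 3. Factorization.} The vectors $M^\alpha,M^\beta$ have uniformly bounded exponential moments of every order. We may therefore project them onto a large ball, at a uniformly small cost in expectation. By the Stone-Weierstrass theorem we may then replace $\Psi$ by a polynomial, and each $g$ by a finite sum of products $g'(\xi^\alpha)g''(\xi^\beta)$. Each resulting monomial has the form
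\[
\int_{[0,T]^r}\Phi^\alpha(t_1,\dots,t_r)\,\Phi^\beta(t_1,\dots,t_r)\,dt_1\cdots dt_r ,
\]
with uniformly bounded random functions $\Phi^\alpha$ and $\Phi^\beta$, each depending on one strategy only. Its expectation is an inner product in $L^2(\Omega\times[0,T]^r)$. Taking a finite direct sum, we obtain a Hilbert space and bounded families $(\mathbf e_\alpha)$, $(\mathbf e'_\beta)$ in it such that
\[
|\gamma_2(\alpha,\beta)-\langle\mathbf e_\alpha,\mathbf e'_\beta\rangle|\le\delta/2 .
\]

The closed convex hulls of the two families are weakly compact. By Sion's theorem \cite{Si}, a separately continuous bilinear form on a product of compact convex sets has a saddle point. Let $\rho_T$ be its value. Approximating both components of the saddle point in norm by finite convex combinations gives $\bar\alpha_T$ and $\bar\beta_T$.
\end{proof}

\begin{remark}
Absolute continuity of information is a classical route to existence in static games; see Milgrom and Weber \cite{MW}. Theorem \ref{minimax} gives no control on the complexity of $\bar\alpha_T$ and $\bar\beta_T$. We shall need none.
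\end{remark}

\section{The existence of the long-run value}

We first show how Player 1 simulates $\Gamma_T$ during one block of the real game. Let $W$ be the real noise on $[0,T]$, and let $\bar u$ denote the control that he actually applies. The state starts at $x$. He observes the output $\hat Y^1$ of \eqref{normal} with inputs $(W,\psi(v))$, started from a state $\hat z$. He knows neither $x$ nor $\hat z$. Player 2 uses an arbitrary pure strategy:
\begin{equation}\label{real}
v=\beta(y^2),\qquad y^2=\cG_2(W,\varphi(\bar u)).
\end{equation}

Player 1 privately draws the following independent objects: a pure strategy $\alpha$ from $\bar\alpha_T$, Brownian motions $\widetilde W,N^1,N^2$, and uniform variables $\Theta_0,\Theta_1,\dots$ on $[0,1]$. He forms the \emph{artificial signal} and the \emph{nominal control}
\begin{equation}\label{fake}
y^1=\int_0^\cdot a\,d\hat Y^1+\int_0^\cdot c\,d\cG_1(\widetilde W,0)+\cG_1(0,\varepsilon\cO N^1),\qquad u=\alpha(y^1).
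\end{equation}
Let $\pi$ be the projection onto the ball of radius $r_0\delta^2$ centred at $0$. By \eqref{simplex} and \eqref{ramp}, the point $\pi(\varepsilon(\cO N^2)_t)/(1-a(t))$ has nonnegative barycentric coordinates $\lambda_j(t)$ with respect to the points $\varphi(u^{(j)})$. Split $[0,1]$ into consecutive intervals of lengths
\[
a(t),\quad (1-a(t))\lambda_0(t),\quad\dots,\quad(1-a(t))\lambda_{m_1}(t).
\]
For a small $\mu>0$, he applies $\bar u_t=u_t,u^{(0)},\dots,u^{(m_1)}$ according to which of these intervals contains $\Theta_{\lfloor t/\mu\rfloor}$. With everything else held fixed, the mean of $\varphi(\bar u_t)$ over this variable is
\begin{equation}\label{mean}
w_t=a(t)\varphi(u_t)+\pi\big(\varepsilon(\cO N^2)_t\big).
\end{equation}
This defines a strategy on $[0,T]$, which we call the \emph{simulation of length $T$}.

\begin{proposition}\label{sim}
Assume {\rm(H1)--(H5)}. One can choose $\mu$, depending only on $T$ and the coefficients, so that for all $x$, $\hat z$ and $\beta$ the simulation satisfies
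\[
\E\,\frac1T\int_0^Tf(X_t,\bar u_t,v_t)\,dt\le\rho_T+C\delta\,(1+|x|+|\hat z|).
\]
The symmetric construction for Player 2 gives the lower bound $\rho_T-C\delta(1+|x|+|\hat z|)$.
\end{proposition}

\begin{proof}
Fix the draw $\alpha$. We show that the expected payoff differs from $\gamma_2(\alpha,\beta)$ by at most $C\delta(1+|x|+|\hat z|)$. For Player 2 the same argument leads to $\gamma_1$. Both assertions then follow from Theorem \ref{minimax} and \eqref{two}.

\textbf{Step 1. From the applied control to the nominal one.} The controls $\bar u$ and $u$ agree outside $\mathcal T=\{t:\Theta_{\lfloor t/\mu\rfloor}>a(t)\}$. Given $\Theta=(\Theta_j)$, this set is deterministic and $W$ is still a Brownian motion. Also $P(t\in\mathcal T)=1-a(t)$. Apply Lemma \ref{est} conditionally on $\Theta$, with $W'=W$. Together with (H2) and \eqref{loss}, this gives
\[
\E\Big|\frac1T\int_0^Tf(X_t,\bar u_t,v_t)\,dt-S(u,v,W)\Big|\le C\delta(1+|x|).
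\]

\textbf{Step 2. Averaging the rapid switching.} Define the \emph{averaged play} by \eqref{real} and \eqref{fake}, with $\varphi(\bar u)$ replaced by $w$ from \eqref{mean}. We claim that this changes $\E\,S(u,v,W)$ by at most $C_T\mu^{1/4}$.

Realize the averaged play under a measure $Q$, with Brownian motions $(W^\circ,\widetilde W^\circ)$ in place of $(W,\widetilde W)$. This play does not involve $\Theta$. Include $N^1,N^2$ and an independent sequence $\Theta$ in the initial $\sigma$-field. Define $\bar u$ from $u$ as above, and put $\nu=\varphi(\bar u)-w$.

The process $\nu$ is bounded. Given everything except $\Theta$, it is centred, and its restrictions to different intervals $[j\mu,(j+1)\mu)$ are independent. Hence, for every process $k$ that does not involve $\Theta$,
\begin{equation}\label{fast}
\E_Q\Big|\int_0^Tk_t\nu_t\,dt\Big|^2\le C\mu\,\E_Q\int_0^T|k_t|^2dt .
\end{equation}
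Use Lemma \ref{nf}(iii) twice to find $h=(p,\tilde p)$ with
\[
\cG_2(\cI p,0)=\cG_2(0,\nu),\qquad a\,d\cG_1(\cI p,0)+c\,d\cG_1(\cI\tilde p,0)=0 .
\]
Then $h_t=H(t)\nu_t+\int_0^tH(t,s)\nu_s\,ds$, with deterministic kernels bounded by $C_T$. Let $\Lambda$ be the stochastic exponential of $\int h\cdot d(W^\circ,\widetilde W^\circ)$ at time $T$. Under $\Lambda Q$ the process
\[
(W,\widetilde W)=(W^\circ,\widetilde W^\circ)-\cI h
\]
is a Brownian motion independent of $(N^1,N^2,\Theta)$, whose law is unchanged. By the choice of $h$, equations \eqref{real} and \eqref{fake} hold with $(W,\widetilde W)$. Thus $\Lambda Q$ is the law of the real play.

Compare under $Q$ the state $X^\circ$ with data $(0,u,v,W^\circ)$ and the state with data $(0,u,v,W)$. Their difference solves an equation with Lipschitz terms and the forcing term $-\int_0^t\sigma(X^\circ,u,v)\,p\,ds$. By \eqref{fast}, this term has second moment at most $C_T\mu$. Gronwall's lemma gives
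\[
\|S(u,v,W)-S(u,v,W^\circ)\|_{L^2(Q)}\le C_T\sqrt\mu .
\]
Since $\|\Lambda\|_{L^2(Q)}\le C_T$, it remains to compare $\E_Q[\Lambda S(u,v,W^\circ)]$ with $\E_QS(u,v,W^\circ)$.

The variable $S(u,v,W^\circ)$ does not involve $\Theta$, so we may replace $\Lambda$ by its average $\bar\Lambda$ over $\Theta$. Let $h',\Lambda'$ be built from an independent copy of $\Theta$, and let $\Lambda''$ be the stochastic exponential associated with $h+h'$. Then
\[
\E_Q\bar\Lambda^2=\E_Q[\Lambda\Lambda']=\E_Q\Big[\Lambda''\exp\int_0^Th\cdot h'\,dt\Big].
\]
The last integral is bounded by $C_T$, and by \eqref{fast} its $L^2$ norm is at most $C_T\sqrt\mu$. Also $\E_Q\Lambda''=1$ and $\|\Lambda''\|_{L^2(Q)}\le C_T$. Therefore $\E_Q(\bar\Lambda-1)^2\le C_T\sqrt\mu$, and the claim follows from \eqref{two}. None of these constants depends on $\alpha$, $\beta$ or $\hat z$. We fix $\mu$ with $C_T\mu^{1/4}\le\delta$.

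\textbf{Step 3. Removing the projection.} Next we delete $\pi$ from \eqref{mean}. This leaves the averaged play unchanged until $|\cO N^2|$ first exceeds $r_0\delta^{-1/2}$. The Gaussian tail bound for the supremum of an Ornstein-Uhlenbeck process on unit intervals shows that this happens before $T$ with probability at most $CTe^{-1/(C\delta)}\le C\delta^2$. By \eqref{two} and the Cauchy-Schwarz inequality, $\E\,S(u,v,W)$ changes by at most $C\delta$.

We are left with the play given by \eqref{fake} and
\begin{equation}\label{third}
y^2=\cG_2\big(W,\ a\varphi(u)+\varepsilon\cO N^2\big),\qquad v=\beta(y^2).
\end{equation}
This is the second line of \eqref{aux} with $W^2=W$.

\textbf{Step 4. The commutator.} Define $W^1$ by \eqref{rotate} with $W^2=W$. Consider three states of system \eqref{normal} for $i=1$:
\begin{itemize}
\item $\hat Z$, started from $\hat z$, with inputs $(W,\psi(v))$;
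\item $\widetilde Z$, started from $0$, with inputs $(\widetilde W,0)$;
\item $Z'$, started from $0$, with inputs $(W^1,a\psi(v))$.
\end{itemize}
In the equation for $\Delta=a\hat Z+c\widetilde Z-Z'$, the noise terms and the control terms cancel. Since $a(0)=0$, we obtain
\begin{equation}\label{comm}
\dot\Delta=\hat A_1\Delta+\dot a\,\hat Z+\dot c\,\widetilde Z,\qquad\Delta_0=0 .
\end{equation}
With $e=\hat C_1\Delta$, the artificial signal \eqref{fake} becomes
\[
y^1=\cG_1\big(W^1,\ a\psi(v)+\varepsilon\cO N^1\big)+\cI e .
\]
As $\hat A_1$ is stable and $\psi$ is bounded, $\E|\hat Z_t|^2+\E|\widetilde Z_t|^2\le C(1+|\hat z|^2)$. Young's convolution inequality, \eqref{comm} and \eqref{ramp} now yield
\begin{equation}\label{small}
\E\int_0^T|e|^2dt\le C\delta^7(1+|\hat z|^2).
\end{equation}

Let $(p,q)$ be the image of $e$ under the map of Lemma \ref{nf}(ii), and put
\[
\omega'=\big(W,\ \widetilde W+\cI(p/c),\ N^1+\cI q/\varepsilon,\ N^2\big).
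\]
Evaluating \eqref{rotate} at $\omega'$ gives $W^1+\cI p$. By Lemma \ref{nf}(ii) and \eqref{third}, our play is \emph{exactly} the solution of \eqref{aux} driven by the path $\omega'$.

We use F\"ollmer's entropy bound, in the form of \cite[Proposition 1]{Le}: if $\omega$ is a Brownian motion and $h$ is progressively measurable, the law of $\omega+\cI h$ on $[0,T]$ has relative entropy at most $\frac12\E\int_0^T|h|^2dt$ with respect to the Wiener measure $\mathbb W$. Let $\mathbb W'$ be the law of $\omega'$. Since $c\ge\delta\ge\varepsilon$, \eqref{small} gives
\[
\mathrm{Ent}(\mathbb W'|\mathbb W)\le C\varepsilon^{-2}\delta^7(1+|\hat z|^2)=C\delta^2(1+|\hat z|^2).
\]
In particular $\mathbb W'$ has a density $g$ with respect to $\mathbb W$.

Let $\Phi(\omega)$ be a Borel version of $S(u,v,W^2)$ in $\Gamma_T$. Stochastic integrals are preserved by an absolutely continuous change of measure, and the first component of $\omega'$ is $W$. Hence $\Phi(\omega')=S(u,v,W)$ almost surely. By the Cauchy-Schwarz inequality and the bound $\int(\sqrt g-1)^2d\mathbb W\le\mathrm{Ent}(\mathbb W'|\mathbb W)$,
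\[
\Big|\int\Phi\,d\mathbb W'-\int\Phi\,d\mathbb W\Big|
\le\mathrm{Ent}(\mathbb W'|\mathbb W)^{1/2}\big(\|\Phi\|_{L^2(\mathbb W')}+\|\Phi\|_{L^2(\mathbb W)}\big).
\]
Both norms are bounded by \eqref{two}. Thus $|\E\,S(u,v,W)-\gamma_2(\alpha,\beta)|\le C\delta(1+|\hat z|)$, as required.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H5)}, and let the initial state $(x,z)$ be known to both players. There is a constant $\rho$ such that
\[
\rho^+(x,z)=\rho^-(x,z)=\rho\qquad\text{for all }(x,z).
\]
More precisely, there are strategies $\alpha^*,\beta^*$, independent of $x$ and of the horizon, such that for all $T\ge1$ and all strategies $\alpha,\beta$,
\begin{equation}\label{rate}
J(T,\alpha^*,\beta)-\frac{C(1+|x|)}{T^{1/9}}\ \le\ \rho\ \le\ J(T,\alpha,\beta^*)+\frac{C(1+|x|)}{T^{1/9}} .
\end{equation}
Moreover, almost surely, the averages $\frac1T\int_0^Tf(X_t,u_t,v_t)\,dt$ have upper limit at most $\rho$ under $(\alpha^*,\beta)$, and lower limit at least $\rho$ under $(\alpha,\beta^*)$.
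\end{theorem}

\begin{proof}
\textbf{Step 1. Repeating the simulation.} Given lengths $T_k\ge1$, put $s_k=T_1+\dots+T_{k-1}$. On $[s_k,s_{k+1})$ let Player 1 apply the simulation of length $T_k$ to the increments of $\hat Y^1$, with fresh random objects generated from $\zeta_1$. Let Player 2 use any strategy, and let $S_k$ be the average payoff in block $k$.

Let $\cH_k$ be generated by $\zeta_2$, by $B|_{[0,s_k]}$, and by Player 1's random objects for the earlier blocks. The process $W=B_{s_k+\cdot}-B_{s_k}$ and the objects for block $k$ are independent of $\cH_k$. During this block the increments of Player 2's signal are
\[
\cG_2(W,\varphi(\bar u))+\int_0^\cdot\hat C_2e^{\hat A_2t}\hat Z^2_{s_k}\,dt .
\]
The second term is $\cH_k$-measurable. So, given $\cH_k$, his behaviour has the form \eqref{real}. Proposition \ref{sim} yields
\begin{equation}\label{block}
\E[S_k\,|\,\cH_k]\le\rho_{T_k}+CT_k^{-1/8}R_k,\qquad R_k=1+|X_{s_k}|+|\hat Z^1_{s_k}| .
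\end{equation}
By Lemma \ref{est} and the stability of $\hat A_1$, we have $\E R_k^2+\E S_k^2\le C(1+|x|^2)$. The corresponding lower bound holds when Player 2 repeats his simulation.

\textbf{Step 2. The constant $\rho$.} Take $x=0$ and $z=0$. Let Player 1 use blocks of constant length $T$, and Player 2 blocks of constant length $T'$. Letting the horizon tend to infinity in this play gives
\[
\rho_{T'}-C(T')^{-1/8}\le\rho_T+CT^{-1/8}.
\]
Since $T,T'\ge1$ are arbitrary, $\rho_T$ converges to a limit $\rho$, and
\begin{equation}\label{repr}
|\rho_T-\rho|\le CT^{-1/8}.
\end{equation}
The games $\Gamma_T$ do not involve $(x,z)$, so neither does $\rho$.

\textbf{Step 3. The optimal strategies.} Let $\alpha^*$ and $\beta^*$ use the lengths $T_k=k^8$. By \eqref{block} and \eqref{repr}, $\E[S_k|\cH_k]\le\rho+CR_k/k$ under $(\alpha^*,\beta)$. If $T\ge1$ and $s_N\le T<s_{N+1}$, then $N\le CT^{1/9}$ and
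\[
T\big(J(T,\alpha^*,\beta)-\rho\big)\le C(1+|x|)\Big(\sum_{k<N}k^7+N^8\Big)\le C(1+|x|)T^{8/9}.
\]
The same argument applies to $\beta^*$. This proves \eqref{rate}, and hence $\rho^+\le\rho\le\rho^-$. The inequality $\rho^-\le\rho^+$ holds by definition.

\textbf{Step 4. The pathwise bounds.} We have $T_k/s_{k+1}\le C/k$. Hence the series
\[
\sum_k\frac{T_k}{s_{k+1}}\big(S_k-\E[S_k|\cH_k]\big)\qquad\text{and}\qquad\sum_k\frac{T_k}{s_{k+1}}\,\frac{R_k}{k}
\]
converge almost surely. The first is an $L^2$-bounded martingale, and the second has finite mean. Kronecker's lemma gives the upper bound along the times $s_N$. Finally, $s_N^{-1}\int_{s_N}^{s_{N+1}}|f(X_t,u_t,v_t)|\,dt$ has $L^2$ norm $O(1/N)$, so it tends to $0$ almost surely. The lower bound is symmetric.
\end{proof}

The Abel means have the same limit, as they do with full information \cite{LLLZ}.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, for $0<\lambda\le1$, the strategies $\alpha^*$ and $\beta^*$ each guarantee $\rho$ up to $C(1+|x|)\lambda^{1/9}$ in the game with payoff $\lambda\E\int_0^\infty e^{-\lambda t}f(X_t,u_t,v_t)\,dt$.
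\end{corollary}

\begin{proof}
This payoff equals $\int_0^\infty\lambda^2Te^{-\lambda T}J(T)\,dT$. Integrate \eqref{rate}, which also holds for $T<1$ by Lemma \ref{est}.
\end{proof}

\begin{remark}\label{singular}
Theorem \ref{main} is false without (H5). Take $U=V=\{-1,1\}$, $f=uv$, $dY^1=v\,dt$ and $dY^2=u\,dt$, and fix $\beta$. On each interval of the partition of $\beta$, the path of $v$ is decided in advance. Let Player 1 use a finer partition and play minus the sign of the mean of $v$ over the preceding subinterval. These means converge to $v$ in $L^1$ as the mesh tends to zero. Choosing the mesh interval after interval, he obtains a payoff arbitrarily close to $-1$. Thus $\rho^-=-1$, and by symmetry $\rho^+=1$.
\end{remark}

With private signals there is a second ergodicity question: does the value depend on what the players initially know? Let $(x,z)$ now be random and square integrable. Suppose that Player $i$ initially observes only a random variable $\tau_i$, on which his strategy may depend. We assume that $(x,z,\tau_1,\tau_2)$ is independent of $(B,\zeta_1,\zeta_2)$. Its law is otherwise arbitrary.

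\begin{theorem}\label{initial}
{\rm(i)} Assume {\rm(H1)--(H5)}, and that neither sensor has a zero with $\re\lambda\ge0$. Then the conclusions of Theorem \ref{main} hold for every such initial law, with the same $\rho$, and with $|x|$ replaced by $\|x\|_{L^2}+\|z\|_{L^2}$ in \eqref{rate}. The strategies $\alpha^*,\beta^*$ depend neither on this law nor on $\tau_1,\tau_2$.

{\rm(ii)} Assume {\rm(H5)}, that $A$ is stable, that $U$ has at least two points, and that sensor $1$ has a zero with $\re\lambda>0$. Then there are $b,\sigma,f$ satisfying {\rm(H1)--(H4)} for which $\rho=0$, whereas for some Gaussian $z$ observed by neither player, Player 2 guarantees a strictly positive long-run payoff.
\end{theorem}

\begin{proof}
(i) Use the systems of Lemma \ref{nf}(iv), and add $(x,z,\tau_1,\tau_2)$ to each $\cH_k$. The proof of Theorem \ref{main} then applies unchanged, since Proposition \ref{sim} allows unknown initial states. It gives a constant $\rho'$ and strategies that do not depend on the initial law. For deterministic $(x,z)$, both $\rho$ and $\rho'$ are the value of the same game. Hence $\rho'=\rho$.

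(ii) There are complex row vectors $\ell,k$, not both zero, with
\[
\ell(A-\lambda I)=kC_1,\qquad\ell\Sigma=kD_1,\qquad\ell F_2=kE_{12}.
\]
Since $A$ is stable, $k\ne0$. Choose a continuous $\chi:U\to[-1,1]$ that takes both values $\pm1$, and put
\[
dX=(AX+F_2\psi(v))\,dt+\Sigma\,dB,\quad X_0=0,\qquad f(x,u)=|\re\ell x|+\chi(u)\re\ell x .
\]
Then $f\ge0$, and (H3) holds after a linear change of coordinates.

Suppose first that $z$ is known. Subtracting the contributions of $z$ and $u$ from $Y^1$, Player 1 obtains $dY=(C_1X+E_{12}\psi(v))\,dt+D_1\,dB$. Since
\[
d(\ell X)=\lambda\,\ell X\,dt+k\,dY ,
\]
he knows $\ell X_t$. If he chooses $\chi(u)$ opposite to the sign of $\re\ell X_{t_j}$ on $[t_j,t_{j+1})$, then $f\le2|\ell(X_t-X_{t_j})|$ there. Refining the partition shows that $\rho=0$.

Now let $z$ be unobserved, with the stationary law of $dZ^0=AZ^0dt+\Sigma\,dB$, and let $v$ be constant. Up to known terms, Player 1 observes $dY^0=C_1Z^0dt+D_1\,dB$. Extend $(Z^0,dY^0)$ stationarily to negative times, and let $G(s)=C_1(sI-A)^{-1}\Sigma+D_1$. The relations above give
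\[
\ell(sI-A)^{-1}\Sigma=\frac{kG(s)}{s-\lambda}.
\]
As the processes are Gaussian, the conditional variance of $\ell Z^0_t$ given all past increments of $Y^0$ is therefore
\[
\inf_{g\in H^2}\frac1{2\pi}\int_{\R}\Big|\Big(\frac{k}{\mathrm i\theta-\lambda}-g(\mathrm i\theta)\Big)G(\mathrm i\theta)\Big|^2d\theta ,
\]
where $H^2$ is the Hardy space of row vectors on the right half-plane.

The function $\det(G(\mathrm i\theta)G(\mathrm i\theta)^*)$ is rational in $\theta$ and tends to $\det(D_1D_1^*)>0$. It has finitely many real zeros $\theta_j$, and $G$ is bounded on the imaginary axis. Hence, for some integer $r$ and some $c_0>0$, on this axis
\[
GG^*\ge c_0|m|^2I,\qquad\text{where }m(s)=\prod_j\Big(\frac{s-\mathrm i\theta_j}{s+1}\Big)^r .
\]
The function $m(s)\big(k/(s-\lambda)-g(s)\big)$ is the sum of an element of $H^2$ and of $m(\lambda)k/(s-\lambda)$. The latter function is nonzero and orthogonal to $H^2$. So the conditional variance is positive. Multiplying $(\ell,k)$ by $\mathrm i$ at the outset if necessary, the same is true of $\re\ell Z^0_t$.

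In $L^2$, the variable $\re\ell X_t$ differs by $o(1)$ from $\xi_t=\re\ell Z^0_t+\text{const}$. Let $\hat\xi_t$ be the conditional mean of $\xi_t$ given the past increments of $Y^0$. For every strategy of Player 1,
\[
\E f(X_t,u_t)\ge\E|\xi_t|-\E|\hat\xi_t|-o(1).
\]
The difference $\E|\xi_t|-\E|\hat\xi_t|$ does not depend on $t$. It is positive because the conditional law of $\xi_t$ is a non-degenerate Gaussian.
\end{proof}

\begin{remark}
The simplest instance of (ii) is the all-pass filter $dZ=-Z\,dt+dB$, $dY^1=-2Z\,dt+dB$, which is classical in linear filtering. Here $dZ=Z\,dt+dY^1$, so a known $Z_0$ reveals $Z_t$ forever. If instead $Z_0$ has law $N(0,\frac12)$, then $Z_t$ is independent of $Y^1|_{[0,t]}$. Thus the state can forget its initial value while the game does not forget the initial information.
\end{remark}

\section{Application to pollution control with private monitoring}

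We consider a variant of the pollution accumulation problem of \cite{LLLZ} in which the adversary's control is unobserved. An economy consumes at the rate $u_t\in[0,u_{\max}]$. Its emissions and an outside inflow $v'_t\in[0,v_{\max}]$ feed an airborne stock $Z$. This stock is deposited as a load $M$, which decays at an uncertain rate $v''_t\in[k_1,k_2]$:
\[
dZ=(u+v'-k_0Z)\,dt+\sigma_0\,dB^0,\qquad dM=(Z-v''M)\,dt,\qquad k_0,k_1>0 .
\]
The economy minimizes the long-run average of $\mathcal D(M_t)-g(u_t)$, where the damage $\mathcal D$ is Lipschitz and the utility $g$ is continuous. The adversary controls $v=(v',v'')$. Each side has only its own measuring station,
\[
dY^i=Z\,dt+\eta_i\,dB^i,\qquad\eta_i>0,
\]
where $B^0,B^1,B^2$ are independent Brownian motions. Nobody observes the load or the damage.

Take $X=(Z,\theta M)$ with $0<\theta^2<4k_0k_1$. For a difference of states $(y_1,y_2)$, the left side of (H3) equals
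\[
-2k_0y_1^2+2\theta y_1y_2-2v''y_2^2 ,
\]
which is negative definite uniformly in $v''$. The other assumptions are immediate. Since $A=-k_0$ is stable and the measurement noises are independent of $B^0$, the sensors have no zeros with $\re\lambda\ge0$. Theorems \ref{main} and \ref{initial} give the following result.

\begin{corollary}
The pollution game has a long-run value and a saddle point in randomized strategies. The value does not depend on the square integrable initial stock and load, or on what either side knows about them. The optimal strategies guarantee it up to $O(T^{-1/9})$ for every horizon $T\ge1$.
\end{corollary}

The uncertain decay rate acts here on the unmeasured variable $M$. A sensor that measured $M$ would not have the form \eqref{sensor}, and our results do not cover it.

\section{Appendix: The normal form of a sensor}

We use three standard facts about linear systems \cite{So}. By the Kalman decomposition, the input-output map from the zero state is unchanged if one restricts to the controllable subspace and factors out the unobservable one. By the Hautus test, $(A,F)$ is stabilizable if and only if no left eigenvector of $A$ with $\re\lambda\ge0$ annihilates $F$; controllable pairs are stabilizable. Finally, if $(C,A)$ is observable, then $A-GC$ is stable for some $G$.

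\begin{proof}[Proof of Lemma \ref{nf}]
Fix a player and drop his index, so that $C$ now denotes his output matrix. Let $w$ be the opponent's input, $\psi(v)$ or $\varphi(u)$. The player subtracts from his signal the contributions of $z$ and of his own control, and multiplies it by $(DD^*)^{-1/2}$. This leaves
\[
dZ=(AZ+Fw)\,dt+\Sigma\,dB,\qquad dY=(CZ+Ew)\,dt+D\,dB,
\]
with $Z_0=0$ and $DD^*=I$.

For any matrix $G$, let $d\bar Z=(A-GC)\bar Z\,dt+G\,dY$ with $\bar Z_0=0$, and put $Y'=Y-\cI(C\bar Z)$. Then $d\bar Z=A\bar Z\,dt+G\,dY'$, so $Y$ and $Y'$ determine each other causally. The pair $(Z-\bar Z,Y')$ solves the same system after the substitution
\begin{equation}\label{inject}
(A,F,\Sigma)\longmapsto(A-GC,\ F-GE,\ \Sigma-GD).
\end{equation}

First apply \eqref{inject} with $G=\Sigma D^*$, and then pass to a controllable and observable realization. Call the result $(A',F',\Sigma',C')$. We have $\Sigma'D^*=0$, and $(A',[F',\Sigma'])$ is stabilizable. Next apply \eqref{inject} with a matrix $G$ for which $A'-GC'$ is stable. The resulting system is \eqref{normal}, with $\hat C=C'$, $\hat E=E$ and $\hat D=D$. This proves (i).

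For (ii), consider the control system
\[
\dot y=A'y+F'\xi+\Sigma'p'-Ge,\qquad\dot\xi=-\xi+q,\qquad y_0=0,\quad\xi_0=0,
\]
with controls $(p',q)$. A left eigenvector of its state matrix that annihilates its control matrix has the form $(\ell,0)$, where $\ell$ is a left eigenvector of $A'$ with $\ell F'=0$ and $\ell\Sigma'=0$. By the Hautus test the system is stabilizable. Choose $(p',q)$ as a stabilizing linear feedback of $(y,\xi)$, and set
\[
p=(I-D^*D)p'+D^*(e-C'y-E\xi).
\]
Then $C'y+E\xi+Dp=e$ and $\Sigma'p=\Sigma'p'$. Therefore
\[
\dot y=(A'-GC')y+(F'-GE)\xi+(\Sigma'-GD)p .
\]
So $y$ is the state of \eqref{normal} with inputs $(\cI p,\xi)$, where $\xi=\cO\cI q$, and the output is $\cI e$. The $L^2$ bound follows from the stability of the closed loop and Young's inequality.

For (iii), solve $\dot y=\hat Ay+\hat\Sigma p$, $y_0=0$, with $p=\hat D^*(e-\hat Cy)$. The output is $\cI e$, and variation of constants gives the kernel.

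For (iv), do not subtract the contribution of $z$, and do not restrict to the controllable subspace. Only factor out the unobservable subspace. Suppose that, after the first substitution, a left eigenvector $\ell$ of $A-\Sigma D^*C$ with eigenvalue $\lambda$ annihilates both input matrices. Then $(\ell,-\ell\Sigma D^*)$ is a left null vector of \eqref{zero} for the normalized signal, so $\re\lambda<0$ by assumption. The pair is thus stabilizable, and this property passes to the quotient. The rest of the construction is unchanged, and $\hat Z_0$ is the image of $z$ in the quotient.
\end{proof}

\end{document}
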